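# Distribution-Free Test and Detection Boundaries for High Dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-type and sum-type tests for high-dimensional quantile regression have been justified under strong conditions on the covariates and errors. We determine what can be detected without these conditions. Consider $n$ i.i.d. observations with $p$ tested covariates, at most $s$ nonzero coefficients and a fixed number of adjusting covariates. We measure the effect by the mean absolute conditional coverage error of the best null model. We construct one test that does not use $s$ and holds its level in finite samples under the quantile restriction alone.

With arbitrary covariates and errors, $s\le p/(\log p)^3$ and $s\log(p/s)=o(n)$, the minimax detection boundary has order $\sqrt{s\log(p/s)/n}$, and the test attains it. For $s=p=o(n)$, the boundary is $\sqrt{p/n}$ up to a factor $\sqrt{\log p}$, even for bounded covariates with identity covariance. Hence no test retains the rate $p^{1/4}/\sqrt n$ of sum-type statistics in this generality.

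With well-conditioned log-concave covariates and arbitrary errors, the boundary is, up to logarithms, the median of $(D/n)^{1/2}$, $s/n$ and $(D/n)^{1/4}$, where $D=\min(s,\sqrt p)\le n$. The same test attains it up to logarithms. In part of this range, with an intercept as the only adjustment, every test based only on the covariates and the null quantile scores loses a power of $p$. Our test requires an exhaustive search.

## 1 Introduction

A global test is often the first step in a regression analysis with many covariates. In the linear model with standard Gaussian covariates and errors, its limits are well understood. Sparse coefficient vectors can be detected at norm $\sqrt{s\log p/n}$, and dense ones at norm $p^{1/4}/\sqrt n$ (Ingster et al., 2010; Arias-Castro et al., 2011; Carpentier et al., 2019). The second rate is far below the estimation error $\sqrt{p/n}$. This gap is the reason for using sum-type statistics such as that of Zhong and Chen (2011).

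Quantile regression (Koenker and Bassett, 1978) specifies a single conditional quantile and leaves the rest of the distribution free. For high-dimensional coefficients, Tang et al. (2022) introduced a max-type score test and Chen et al. (2024) a sum-type score test. Zhao et al. (2025) combined the two through their asymptotic independence, assuming Gaussian covariates and independent errors with a smooth density. They left open the treatment of other covariate distributions and the use of other combinations of the scores. Jacobson et al. (2026) test linear hypotheses under heteroscedasticity, with conditions on the design and uniform bounds on the conditional density.

Thus the available power guarantees need much more than the quantile restriction. Validity alone does not, because the signs of the errors have a known law (Chernozhukov et al., 2009; Coudin and Dufour, 2009). What has been missing, to our knowledge, is the best power attainable once the extra conditions are dropped.

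We answer this question for i.i.d. data and a fixed number of adjusting covariates. The effect size is the probability of falling between the true quantile plane and the nearest null plane. With $D=\min(s,\sqrt p)$, the detection boundaries are as follows. The log-concave rows assume covariance eigenvalues bounded away from zero and infinity, and $D\le n$.

| Covariates | Errors | Boundary | Precision |
|---|---|---|---|
| log-concave | independent of covariates | $(D/n)^{1/2}$ | up to logarithms |
| log-concave | arbitrary | $\operatorname{median}\{(D/n)^{1/2},\ s/n,\ (D/n)^{1/4}\}$ | up to logarithms |
| arbitrary | arbitrary | $\{s\log(ep/s)/n\}^{1/2}$, if this tends to zero | exact order if $s\le p/(\log p)^3$, within $\sqrt{\log p}$ otherwise |

The first row is the familiar rate, and the other two are our main results. In the last row, the change of regime at $s=\sqrt p$ has disappeared. One test attains all three rows without knowing $s$ or the row.

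Several ingredients come from earlier work. We calibrate by inverting exact sign tests, as in Chernozhukov et al. (2009) and Coudin and Dufour (2009). Our max-type statistic is a sparse relative of the maximum score of Manski (1975) and the regression depth of Rousseeuw and Hubert (1999). Our sum-type statistic upweights covariates near a hyperplane, an idea used in margin-based learning (Balcan et al., 2007).

The lower bound for arbitrary covariates uses the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998), which Arias-Castro et al. (2008) applied to the detection of a path in a lattice. Our step is to encode every increasing path as a sparse halfspace under one isotropic design. We do this with the convex lifting familiar from Newton polygons and Viro's patchworking. Blais et al. (2021) and Chen and Patel (2022) proved nearly linear lower bounds for distribution-free testing of halfspaces. Their bounds concern noiseless labels and fewer observations than dimensions, whereas ours concern weak signals and allow $n$ to be arbitrarily large.

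Section 2 presents the test and the theorems, and Section 3 discusses their limits. The proofs are in the Appendix.

## 2 Method

Let $\{(Y_i,Z_i,X_i)\}_{i=1}^n$ be i.i.d. copies of $(Y,Z,X)$, where
$$
Y=Z^\top\alpha_\tau+X^\top\beta_\tau+\varepsilon,\qquad P(\varepsilon\le0\mid Z,X)=\tau. \tag{2.1}
$$
Here $Z=(1,\tilde Z^\top)^\top\in\mathbb R^q$ and $X\in\mathbb R^p$. Write $U=(Z^\top,X^\top)^\top$. Let $\mathcal P(s)$ be the set of all laws satisfying (2.1) with $\|\beta_\tau\|_0\le s$. No moments or densities are assumed. The null hypothesis $H_0:\beta_\tau=0$ is the class $\mathcal P(0)$.

Throughout, $\tau\in(0,1)$, $q$ and the level $\alpha\in(0,1)$ are fixed. Limits are taken as $n,p\to\infty$, and $1\le s\le p$ may vary. We put $l=\log(np)$, and $\operatorname{sgn}(x)=1$ for $x>0$ and $-1$ otherwise.

Since the model has no scale, the norm of $\beta_\tau$ cannot measure the effect. We use
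$$
\Delta(P)=\inf_{a\in\mathbb R^q}E\big|P(Y\le Z^\top a\mid U)-\tau\big|. \tag{2.2}
$$
The expectation equals the probability that $Y$ lies between $Z^\top a$ and its true conditional quantile; see (A.1). For well-conditioned Gaussian covariates and independent errors with a fixed, bounded, continuous and positive density, $\Delta(P)$ has the order of $\min(1,\|\beta_\tau\|)$.

We say that a test *detects* $\delta_n$ in a class $\mathcal Q$ if its power tends to one uniformly over $\{P\in\mathcal Q:\Delta(P)\ge\delta_n\}$. We call $\delta_n$ *undetectable* in $\mathcal Q$ if some mixture of the laws $P^{n}$ from this set is at total variation distance $o(1)$ from a null law $Q^n$ under which $Y$ is independent of $U$. In that case, every level-$\alpha$ test has worst-case power at most $\alpha+o(1)$, even if its level is guaranteed only for independent errors.

To build the test, define the scores $\psi_i(a)=I(Y_i\le Z_i^\top a)-\tau$ for each $a\in\mathbb R^q$. Let $\Gamma_k$ be the set of vectors in $\mathbb R^{q+p}$ with at most $k$ nonzero entries among the last $p$. The max-type statistics are
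$$
M_k(a)=\max_{\gamma\in\Gamma_k}\frac1n\sum_{i=1}^n\psi_i(a)\operatorname{sgn}(U_i^\top\gamma),\qquad k=1,\dots,p. \tag{2.3}
$$

For the sum-type statistic, take disjoint index sets $I_0,I_1,I_2$ of size $m=\lfloor n/3\rfloor$. Let $\phi(x)=I(x>1)-I(x<-1)$. For $v\in\mathbb R^{q+p}$, put
$$
F_v(U)=\left(\phi(U^\top v),\ \frac{U^\top v}{1+|U^\top v|},\ \frac{U^\top}{1+|U^\top v|}\right)^{\top},\qquad
S_j(a,v)=\frac1m\sum_{i\in I_j}\psi_i(a)F_v(U_i),
$$
and define
$$
T(a)=\max_{v\in\mathcal V}S_1(a,v)^\top S_2(a,v). \tag{2.4}
$$
The choice $v=0$ gives a split-sample version of the usual sum-type statistic. Other choices emphasize covariates near the hyperplane $U^\top v=0$.

The finite set $\mathcal V$ is computed from $I_0$ and uses the sizes of the residuals as well as their signs. With $R=Y-Z^\top a$ and $b>0$, consider the event and the set
$$
A(a,b,g)=\{|R|\le b,\ \operatorname{sgn}(R)\,U^\top g>1\},
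$$
$$
\mathcal C(a,b,k,N)=\{g\in\Gamma_k:\ A(a,b,g)\text{ occurs for at most }N\text{ observations in }I_0\}.
$$
This set depends on $(a,b)$ only through the patterns $(\operatorname{sgn}(R_i),I(|R_i|\le b))_{i\in I_0}$. Hence there are at most $pn^{C}$ distinct sets $\mathcal C$, with $C$ depending on $q$. For each of them, proceed as follows.

1. Let $V_0$ be the span of the intercept coordinate vector, and let $r=\lceil l\rceil$.
2. For $j=1,\dots,r$, choose $g_j\in\mathcal C$ at Euclidean distance more than $l$ from $V_{j-1}$, and put $V_j=V_{j-1}+\mathbb Rg_j$. Stop if no such vector exists.
3. Add the chosen $g_j$ to $\mathcal V$. Also add a $1$-net, with at most $(3n)^{r+1}$ points, of the ball of radius $n$ in the last subspace.

Finally, add $0$ to $\mathcal V$. Then $\log|\mathcal V|\le Cl^2$. The sets involved are semialgebraic, so the choices can be made measurably.

Let $\psi_i^*+\tau$ be independent Bernoulli$(\tau)$ variables, independent of the data. Define $M_k^*$ and $T^*$ by putting $\psi_i^*$ in place of $\psi_i(a)$, keeping the covariates and $\mathcal V$ fixed. With $P^*$ denoting probability over these variables, set
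$$
\mathsf p_0(a)=P^*\{T^*\ge T(a)\},\qquad \mathsf p_k(a)=P^*\{M_k^*\ge M_k(a)\}.
$$
The test rejects $H_0$ when
$$
\min\Big\{2\mathsf p_0(a),\ \min_{1\le k\le p}2k(k+1)\mathsf p_k(a)\Big\}\le\alpha\quad\text{for every }a\in\mathbb R^q. \tag{2.5}
$$

**Theorem 2.1.** *For all $n\ge3$, $p$ and $q$, test (2.5) rejects with probability at most $\alpha$ under every law in $\mathcal P(0)$.*

The next theorem gives the boundary when nothing beyond (2.1) is assumed.

**Theorem 2.2.**

*(i) There is a constant $C=C(\tau,q,\alpha)$ such that test (2.5) detects $C\{s\log(ep/s)/n\}^{1/2}$ in $\mathcal P(s)$.*

*(ii) A sequence $\delta_n\to0$ is undetectable in $\mathcal P(s)$ if*
$$
n\delta_n^2=o\left\{s\log\left(1+\frac{\sqrt{p/s}}{\log p}\right)\right\}.
$$

*(iii) Suppose that $\log(p/s)/\log\log p\to\infty$ and $s\log(p/s)=o(n)$. Put $r_0=\{\tau(1-\tau)s\log(p/s)/n\}^{1/2}$. For every fixed $\eta\in(0,1)$, test (2.5) detects $(\sqrt2+\eta)r_0$ in $\mathcal P(s)$, and $(1-\eta)r_0$ is undetectable.*

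*The lower bounds hold with $EX=0$, $\operatorname{Cov}(X)=I_p$ and $\|X\|^2\le4p$. When $s=p$, one may also require $\max_j|X_j|\le6$.*

Parts (i) and (ii) have the same order when $s\le p/(\log p)^3$. For $s=p=o(n)$, no test detects effects of smaller order than $\{p/(n\log p)\}^{1/2}$. Identity covariance and bounded covariates therefore do not secure the rate $p^{1/4}/\sqrt n$.

We next ask what regular covariates restore. Consider the following conditions.

- **(A1)** The vector $(\tilde Z^\top,X^\top)^\top$ is centered and log-concave. The eigenvalues of its covariance matrix lie in $[1/\Lambda,\Lambda]$ for a fixed $\Lambda\ge1$.
- **(A2)** The error $\varepsilon$ is independent of $U$.

Condition (A1) includes well-conditioned linear transformations of independent normal, Laplace or logistic variables. Neither condition requires the error to have a density. Let $\mathcal P_1(s)$ be the laws in $\mathcal P(s)$ satisfying (A1), and $\mathcal P_2(s)$ those satisfying both conditions. Define
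$$
D=\min(s,\sqrt p),\qquad r_1=\operatorname{median}\left\{\Big(\frac Dn\Big)^{1/2},\ \frac sn,\ \Big(\frac Dn\Big)^{1/4}\right\},\qquad r_2=\Big(\frac Dn\Big)^{1/2}.
$$

**Theorem 2.3.** *Suppose that $D\le n$.*

*(i) For a constant $C=C(\tau,q,\alpha,\Lambda)$, test (2.5) detects $Cl^6r_1$ in $\mathcal P_1(s)$ and $Cl^3r_2$ in $\mathcal P_2(s)$.*

*(ii) Every $\delta_n=o(r_1/\log n)$ is undetectable in $\mathcal P_1(s)$, and every $\delta_n=o(r_2)$ is undetectable in $\mathcal P_2(s)$. Both statements hold with standard Gaussian covariates.*

For dense alternatives, $s=p$, this gives three regimes:
$$
r_1=\begin{cases}p^{1/8}n^{-1/4},& p^{1/2}\le n\le p^{7/6},\\ p/n,& p^{7/6}\le n\le p^{3/2},\\ p^{1/4}n^{-1/2},& n\ge p^{3/2}.\end{cases}
$$
Under (A1), arbitrary heteroscedasticity thus costs at most logarithmic factors once $n\ge s^2/D$.

The last theorem shows why $\mathcal V$ uses the sizes of the residuals. When $q=1$, the usual null scores are $\hat\psi_i=I(Y_i\le Y_{(\lceil n\tau\rceil)})-\tau$. The max-type and sum-type score tests, their Cauchy combination, and L-type combinations of the marginal scores all depend on the data only through $(X_i,\hat\psi_i)_{i\le n}$.

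**Theorem 2.4.** *Let $q=1$ and $D\le n$, and suppose that only $(X_i,\hat\psi_i)_{i\le n}$ is observed. Then $\delta_n$ is undetectable in $\mathcal P_1(s)$, with $X\sim N(0,I_p)$, whenever*
$$
\delta_n=o\Big(\min\big\{(Ds^2)^{1/6}n^{-1/2},\ (D/n)^{1/4}\big\}\Big).
$$

For example, if $s\asymp p^{2/3}$ and $n\asymp p^{5/6}$, all such tests need an effect of order at least $p^{-1/9}$. Test (2.5) detects $p^{-1/6}$ up to logarithms.

## 3 Conclusion

The quantile restriction alone gives finite-sample validity and power at the rate $\{s\log(ep/s)/n\}^{1/2}$. It does not give the faster dense rate. Well-conditioned log-concave covariates restore that rate, up to logarithms, if the errors are independent of the covariates or if $n\ge s^2/D$.

These are worst-case statements. The heteroscedastic laws in our lower bounds do not have conditional densities bounded uniformly above and below, so there is no conflict with results that assume such bounds. Test (2.5) requires an exhaustive search, and we report no numerical study. We have not determined the sharp constant in Theorem 2.2(iii), the remaining logarithmic factors, or the boundary for arbitrary covariates with independent errors.

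## Appendix

The positive constants $c,C$ depend only on $\tau,q,\alpha,\Lambda$ and may change between occurrences. All $o(1)$ terms in the upper bounds are uniform over the class considered. Put $\tau_*=\min(\tau,1-\tau)$.

For $a\in\mathbb R^q$, write
$$
R=Y-Z^\top a,\qquad \gamma_a=((\alpha_\tau-a)^\top,\beta_\tau^\top)^\top\in\Gamma_s,\qquad
W_a=\{0<R\le U^\top\gamma_a\}\cup\{U^\top\gamma_a<R\le0\}.
$$
On $W_a$, we have $U^\top\gamma_a\ne0$, $\operatorname{sgn}(R)=\operatorname{sgn}(U^\top\gamma_a)$ and $|R|\le|U^\top\gamma_a|$. Moreover, $I(R\le0)-I(R\le U^\top\gamma_a)=-\operatorname{sgn}(R)I(W_a)$. By (2.1), for every integrable $h(U)$,
$$
E\{\psi(a)h(U)\}=-E\{\operatorname{sgn}(R)h(U)I(W_a)\},\qquad
P(W_a)=E|E\{\psi(a)\mid U\}|\ge\Delta(P). \tag{A.1}
$$

We use the following standard facts, where $P_m$ is an empirical measure. For (F1) and (F2), see Boucheron et al. (2005) and the references there.

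**(F1)** A class of sets with VC dimension $k\ge1$ has at most $(m+1)^k$ traces on $m$ points. Its $L^2$ covering numbers at radius $\zeta<1$ are at most $(C/\zeta)^{Ck}$, and $E\sup|P_m-P|\le C\sqrt{k/m}$. The expected maximum of $\sum_{i\le n}\psi_i^*h_i$ over its $\pm1$ patterns $(h_i)$ is at most $C\sqrt{nk}$.

**(F2)** Suppose that a class of functions bounded by $B$ has at most $N$ restrictions to any $2m$ points, and put $x=\log(2N/\zeta)/m$. With probability at least $1-\zeta$, $\sup|P_m-P|\le CB\sqrt x$. For a class of events, with the same probability, $|P_mA-PA|\le C(\sqrt{xPA}+x)$ for all $A$.

**(F3)** (Klein and Rio, 2005, Theorem 1.1.) Let $G=\max_h\sum_i h_i(\xi_i)$ be a finite maximum, where the $\xi_i$ are independent and each $h_i(\xi_i)$ is centered and bounded by one. If each sum has variance at most $V$, then $P(G\ge EG+x)\le\exp[-x^2/\{2(V+2EG)+3x\}]$.

**(F4)** A log-concave density on $\mathbb R^k$ with covariance $\Sigma$ is at most $(2^8\sqrt k)^k/\sqrt{\det\Sigma}$ (Lovász and Vempala, 2007, Theorem 5.14). A log-concave density on $\mathbb R$ with mean zero and variance one is at most $Ce^{-c|x|}$.

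Under (A1), (F4) gives, for all unit vectors $e$ and $x>0$,
$$
P(|U^\top e|>x)\le Ce^{-cx},\qquad P(|U^\top e|\le x)\le Cx. \tag{A.2}
$$
For the second bound, let $\sigma$ be the standard deviation of $U^\top e$. If the intercept coordinate of $e$ has absolute value at most $3/4$, then $\sigma\ge c$ and the density is bounded. Otherwise the density on $[-1/4,1/4]$ is at most $C\sigma^{-1}e^{-c/\sigma}\le C$, and the case $\sigma=0$ is trivial.

In the lower bounds, we use that a likelihood ratio $\mathcal L$ gives total variation distance at most $\frac12(E_Q\mathcal L^2-1)^{1/2}$.

### Proof of Theorem 2.1

Under $H_0$, conditionally on all covariates, $(\psi_i(\alpha_\tau))_{i\le n}$ has the law of $(\psi_i^*)_{i\le n}$. Hence $\mathsf p_k(\alpha_\tau)$ is a valid p-value for every $k\ge1$. The scores in $I_1\cup I_2$ keep this law after further conditioning on the responses in $I_0$, which fixes $\mathcal V$. Thus $\mathsf p_0(\alpha_\tau)$ is also valid. Rejection requires the inequality in (2.5) at $a=\alpha_\tau$, so its probability is at most
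$$
\frac\alpha2+\sum_{k\ge1}\frac{\alpha}{2k(k+1)}=\alpha.\qquad\square
$$

### Lemmas for Theorem 2.2

The first lemma is a variant of the construction of Häggström and Mossel (1998).

**Lemma A.1 (Paths that rarely meet).** *Let $L=1+\lfloor\log_2s\rfloor$. There is a random sequence of integers $1\le\pi(1)<\dots<\pi(s)\le2s$ such that, for an independent copy $\pi'$ and $0\le t<1/(4L^2)$,*
$$
E\prod_{y=1}^s\big[1+tI\{\pi(y)=\pi'(y)\}\big]\le\frac1{1-4tL^2}.
$$

*Proof.* Consider the dyadic intervals $J=\{2^h(i-1)+1,\dots,2^hi\}$ with $0\le h<L$ and $i\ge1$. Attach independent uniform variables $V_J$ on $[0,1]$ to them, and put
$$
G(y)=y+\frac1L\sum_JV_J\,|J\cap\{1,\dots,y\}|,\qquad \pi(y)=\lfloor G(y)\rfloor.
$$
Each positive integer lies in exactly $L$ intervals. The increments of $G$ therefore lie in $[1,2]$, and $\pi$ is strictly increasing with values in $\{1,\dots,2s\}$.

Fix $0=y_0<y_1<\dots<y_k\le s$. Each set $\{y_{i-1}+1,\dots,y_i\}$ contains a dyadic interval $J_i$ with $|J_i|\ge(y_i-y_{i-1})/4$. Condition on all variables except $V_{J_1},\dots,V_{J_k}$. The increments $G(y_i)-G(y_{i-1})$ are then independent and uniform on intervals of lengths $|J_i|/L$. So the density of $(G(y_1),\dots,G(y_k))$ is at most $\prod_iL/|J_i|$. Given $\pi'$, agreement at all the $y_i$ confines this vector to a unit cube. Thus
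$$
P\{\pi(y_i)=\pi'(y_i),\ i\le k\}\le\prod_{i=1}^k\frac{4L}{y_i-y_{i-1}}.
$$
Expand the product in the lemma and use $\sum_{d\le s}1/d\le L$. The expectation is at most $\sum_{k\ge0}(4tL^2)^k$. $\square$

**Lemma A.2 (Paths as sparse halfspaces).** *Let $2s\le p$ and $K=\lfloor p/(2s)\rfloor$. Let $\xi$ be uniform on $\{1,\dots,s\}$, and let $e_{jk}$, $j\le2s$, $k\le K$, be independent uniform signs, independent of $\xi$. There is a symmetric, finitely supported $X\in\mathbb R^p$ with $\operatorname{Cov}(X)=I_p$ and $\|X\|^2\le4p$ that has the following property.*

*Let $\omega=(\pi,\kappa,\sigma)$, where $\pi:\{1,\dots,s\}\to\{1,\dots,2s\}$ is strictly increasing, $\kappa(y)\in\{1,\dots,K\}$ and $\sigma(y)\in\{-1,1\}$. Then there is an $s$-sparse $\beta_\omega$ with $X^\top\beta_\omega\ne0$ and*
$$
h_\omega:=\operatorname{sgn}(X^\top\beta_\omega)=\sigma(\xi)\,e_{\pi(\xi),\kappa(\xi)}.
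$$

*Proof.* Index the first $2sK$ coordinates by $(j,k)$ and set
$$
X_{jk}=c_je_{jk}2^{-(j-2\xi)^2},\qquad c_j^{-2}=\frac1s\sum_{y=1}^s4^{-(j-2y)^2}.
$$
Let the remaining coordinates be further independent signs. Then $\operatorname{Cov}(X)=I_p$. Every $j$ is within distance one of some $2y$, so $c_j^2\le4s$. Since $\sum_{d\in\mathbb Z}4^{-d^2}<2$, we get $\|X\|^2\le8sK+(p-2sK)\le4p$.

Define $B(1)=0$ and $B(y+1)-B(y)=(y+\frac12)\{\pi(y+1)-\pi(y)\}$. Let the entry of $\beta_\omega$ at $(\pi(y),\kappa(y))$ be
$$
\sigma(y)\,c_{\pi(y)}^{-1}\,2^{\pi(y)^2}16^{-B(y)},
$$
and let all other entries vanish. Then
$$
X^\top\beta_\omega=2^{-4\xi^2}\sum_{y=1}^s\sigma(y)e_{\pi(y),\kappa(y)}16^{\xi\pi(y)-B(y)}.
$$
From $y$ to $y+1$, the exponent of $16$ changes by $(\xi-y-\frac12)\{\pi(y+1)-\pi(y)\}$. This is at least $1/2$ for $y<\xi$ and at most $-1/2$ for $y\ge\xi$. In absolute value, term $y$ is therefore at most $4^{-|y-\xi|}$ times term $\xi$. The other terms total at most $2/3$ of term $\xi$, which determines the sign. $\square$

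The next construction turns a halfspace into a quantile model.

**Lemma A.3 (Three-interval responses).** *Let $u=X^\top\beta\ne0$ almost surely. Let $\delta>0$ and $f=f(X)\ge0$ satisfy $2\delta f\le\tau_*$ and $E\{fI(u>0)\}=E\{fI(u<0)\}=1/2$. Fix $M>1$. Given $X$, draw $Y$ uniformly from one of*
$$
J_-=(-M-1,-M),\qquad J_0=(-1/M,1/M),\qquad J_+=(M,M+1),
$$
*chosen with respective probabilities*
$$
\tau-2\delta fI(u>0),\qquad 2\delta f,\qquad 1-\tau-2\delta fI(u<0).
$$
*Let $\tilde Z$ be independent of $(X,Y)$. Then $P(Y\le u\mid U)=\tau$ whenever $1/M\le|u|\le M$. The marginal probabilities of the intervals are $\tau-\delta$, $2\delta$ and $1-\tau-\delta$, and the quantity (2.2) equals $\delta$.*

*Proof.* The first two claims follow by adding and averaging the probabilities. Let $y\in[-M,M]$, and let $\theta$ be the fraction of $J_0$ below $y$. Then $P(Y\le y\mid X)-\tau$ equals $-2\delta f(1-\theta)$ if $u>0$ and $2\delta f\theta$ if $u<0$. Its mean absolute value is $\delta$. Moving $y$ below $-M$ or above $M$ can only increase its absolute value. Averaging over $y=Z^\top a$ gives the last claim. $\square$

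### Proof of Theorem 2.2

*Upper bounds.* Put $t=s\log(ep/s)+\log\{2s(s+1)/\alpha\}$. For a fixed support of size $s$, let $G$ be the maximum of $\sum_i\psi_i^*\operatorname{sgn}(U_i^\top\gamma)$. For every design, (F1) gives $E^*G\le C\sqrt{ns}$, and each sum has variance $V=n\tau(1-\tau)$.

Apply (F3) with $x=\{2(V+2E^*G)t\}^{1/2}+3t$, and take a union bound over at most $(ep/s)^s$ supports. This gives
$$
P^*(M_s^*\ge c_s)\le\frac{\alpha}{2s(s+1)},\qquad
c_s=\sqrt{\frac{2\tau(1-\tau)t}n}+C\left(\sqrt{\frac sn}+\frac tn\right).
$$

By (A.1), $E\{\psi(a)\operatorname{sgn}(-U^\top\gamma_a)\}=P(W_a)\ge\Delta(P)$. As $a$ varies, these functions are fixed linear combinations of indicators from classes of VC dimension at most $Cq$. Hence (F1) gives
$$
\inf_aM_s(a)\ge\Delta(P)-O_P(n^{-1/2}).
$$
The test rejects if this infimum is at least $c_s$.

We have $t\le Cs\log(ep/s)$ and $s\log(ep/s)\ge\log p\to\infty$. This proves (i) when $s\log(ep/s)\le n$. Otherwise the alternative in (i) is empty for $C\ge1$. Under the conditions of (iii), $c_s=\{\sqrt2+o(1)\}r_0$ and $n^{-1/2}=o(r_0)$, which proves its upper bound.

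*Lower bounds.* Replace $s$ by $\min(s,\lfloor p/2\rfloor)$, which does not change the order in (ii). Take $X$ from Lemma A.2. For each $\omega$, let $P_\omega$ be given by Lemma A.3 with $\beta=\beta_\omega$, $f=1$ and $\delta=\delta_n$. The quantities $X^\top\beta_\omega$ take finitely many values, all nonzero. For one sufficiently large $M$, every $P_\omega$ therefore belongs to $\mathcal P(s)$, and $\Delta(P_\omega)=\delta$.

The marginal laws of $U$ and $Y$ do not depend on $\omega$. Let $Q$ be their product. Under $P_\omega$, the conditional probabilities of the intervals are $\tau-\delta-\delta h_\omega$, $2\delta$ and $1-\tau-\delta+\delta h_\omega$. Therefore
$$
E_Q\left(\frac{dP_\omega}{dQ}\frac{dP_{\omega'}}{dQ}\right)=1+\frac\lambda nE(h_\omega h_{\omega'}),\qquad
\lambda=n\delta^2\left(\frac1{\tau-\delta}+\frac1{1-\tau-\delta}\right),
$$
where
$$
E(h_\omega h_{\omega'})=\frac1s\sum_{y=1}^s\sigma(y)\sigma'(y)I\{\pi(y)=\pi'(y),\ \kappa(y)=\kappa'(y)\}.
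$$

Draw $\pi$ from Lemma A.1, and draw all $\kappa(y)$ and $\sigma(y)$ independently and uniformly. Let $\mathcal L$ be the likelihood ratio of the resulting mixture of the $P_\omega^n$. Averaging first over $\kappa,\kappa',\sigma,\sigma'$ gives
$$
E_Q\mathcal L^2\le E_{\omega,\omega'}e^{\lambda E(h_\omega h_{\omega'})}
=E\prod_{y=1}^s\big[1+t_0I\{\pi(y)=\pi'(y)\}\big],\qquad t_0=\frac{\cosh(\lambda/s)-1}K.
$$
By Lemma A.1, it suffices to show that $t_0(\log p)^2\to0$. Note that $K\ge p/(4s)$.

In (ii), put $z=\sqrt{p/s}/\log p$. Then $e^{\lambda/s}-1=(1+z)^{o(1)}-1=o(z)$ by concavity. Since $\cosh x-1\le(e^x-1)^2/2$ for $x\ge0$, we get $t_0=o(z^2/K)=o\{(\log p)^{-2}\}$.

In (iii), take $\delta=(1-\eta)r_0$. Eventually $\lambda\le(1-\eta)s\log(p/s)$, so $t_0\le4(p/s)^{-\eta}=o\{(\log p)^{-2}\}$.

Finally, suppose that the original sparsity is $p$. Then $K=1$, and $\|X\|_1\le\sqrt{2p}\sum_{d\in\mathbb Z}2^{-d^2}+1\le2.2\sqrt{2p}+1$. Let $O$ be the orthogonal discrete cosine matrix, whose entries are at most $\sqrt{2/p}$ in absolute value. Replacing $(X,\beta_\omega)$ by $(OX,O\beta_\omega)$ preserves the experiment, the covariance and the norm, and gives $\|OX\|_\infty\le6$. $\square$

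### Lemmas for Theorems 2.3 and 2.4

Write $\mu(a,v)=E\{\psi(a)F_v(U)\}$, with $v$ treated as fixed, and $d=p+q+2$.

**Lemma A.4 (The unweighted score).** *Under (A1), $\|\mu(a,0)\|\ge cP(W_a)^2$. Under (A1) and (A2), $\|\mu(a,0)\|\ge cP(W_a)$.*

*Proof.* Assume $\delta=P(W_a)>0$, and put $\xi=U^\top\gamma_a/\|\gamma_a\|$. By (A.1), $\|\mu(a,0)\|\ge E\{|\xi|I(W_a)\}$. By (A.2), $P(|\xi|\le c\delta)\le\delta/2$, which proves the first claim.

Under (A2), $P(W_a\mid U)$ is a nondecreasing function of $|\xi|$ on each of $\{\xi>0\}$ and $\{\xi<0\}$. Since $E|\xi|\ge c$, one of these events, say $H$, satisfies $E(|\xi|\mid H)\ge c$. If $P(W_a\cap H)\ge\delta/3$, Chebyshev's association inequality on $H$ gives $E\{|\xi|I(W_a)\}\ge c\delta/3$. Otherwise (A.1) gives $|E\psi(a)|\ge\delta/3$, and $E\psi(a)$ is a coordinate of $\mu(a,0)$. $\square$

The next lemma shows that the learned weights remove the square in Lemma A.4 without (A2).

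**Lemma A.5 (The learned weights).** *Let $P\in\mathcal P_1(s)$, and let $C_0$ be a sufficiently large constant. With probability $1-o(1)$, for every $a$ with $P(W_a)\ge C_0sl/n$ there is $v\in\mathcal V$ with $\|\mu(a,v)\|\ge cP(W_a)/l^3$.*

*Proof.* Each event $A(a,b,g)$ with $g\in\Gamma_s$ is a Boolean combination of a bounded number of halfspaces involving at most $s+q+1$ coordinates of $(Y,U)$. These events have at most $e^{Csl}$ traces on $2m$ points. By (F2), with probability $1-o(1)$, they all satisfy
$$
|P_mA-PA|\le PA/10+Csl/n, \tag{A.3}
$$
where $P_m$ is computed on $I_0$. We work on this event. Fix $a$ as in the lemma, and write $W=W_a$, $\delta=P(W)$ and $\sigma=\operatorname{sgn}(R)$. For large $C_0$, the last term of (A.3) is at most $\delta/200$.

*Step 1: a candidate set containing the true direction.* Choose $b>0$ with
$$
P(W,|U^\top\gamma_a|>b)\le\delta/20\le P(W,|U^\top\gamma_a|\ge b),
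$$
and put $g=\gamma_a/b$. Then $A(a,b,g)\subset W\cap\{|U^\top\gamma_a|>b\}$. By (A.3), $P_mA(a,b,g)\le0.06\delta$.

Let $N=mP_mA(a,b,g)$ and $\mathcal C=\mathcal C(a,b,s,N)$, so that $g\in\mathcal C$. By (A.3) again, every $g'\in\mathcal C$ has $PA(a,b,g')\le\delta/10$. Since $P(W,|R|>b)\le\delta/20$, it follows that
$$
P(W,\ \sigma U^\top g'>1)\le0.15\delta\qquad\text{for all }g'\in\mathcal C. \tag{A.4}
$$

*Step 2: the selected vectors.* Let $g_1,g_2,\dots$ be the vectors selected from $\mathcal C$. If some $g_j$ has $P(W,\sigma U^\top g_j<-1)\ge\delta/4$, then (A.1) and (A.4) give $E\{\psi(a)\phi(U^\top g_j)\}\ge\delta/10$. In that case $v=g_j$ proves the lemma. We may thus assume that
$$
P(W,\ |U^\top g_j|\le1)\ge0.6\delta\qquad\text{for every selected }g_j. \tag{A.5}
$$

Suppose that $r$ vectors were selected. By (A.5), the event that at least $r/2$ of the inequalities $|U^\top g_j|\le1$ hold has probability at least $\delta/5$.

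On the other hand, fix $k=\lceil r/2\rceil$ of the vectors. Because $V_0$ contains the intercept direction, their non-intercept parts have Gram determinant at least $l^{2k}$. The corresponding variables $U^\top g_j$ form a log-concave vector with covariance determinant at least $(l^2/\Lambda)^k$. By (F4), it lies in $[-1,1]^k$ with probability at most $(C/\sqrt l)^k$. For large $l$, a union bound gives
$$
\delta/5\le2^r(C/\sqrt l)^{r/2}\le e^{-2r}\le n^{-2}.
$$
This contradicts $\delta\ge1/n$. The selection therefore stopped early, so $g$ is within distance $l$ of the last subspace.

*Step 3: a nearby weight.* We have $P(|U^\top g|\le1)\ge0.95\delta$, so (A.2) gives $\|g\|\le C/\delta\le n$. The net thus contains $v$ with $\|g-v\|\le l+1$. By (A.2),
$$
P\{|U^\top(g-v)|>Cl^2\}\le n^{-2}\le\delta/40.
$$
Hence $W\cap\{|U^\top g|\ge1\}\cap\{|U^\top(g-v)|\le Cl^2\}$ has probability at least $\delta/40$. On this event, $|U^\top g|/(1+|U^\top v|)\ge1/(2+Cl^2)$. By (A.1),
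$$
-\big(0,1,(g-v)^\top\big)\mu(a,v)=E\left\{\frac{|U^\top g|}{1+|U^\top v|}I(W)\right\}\ge\frac{c\delta}{l^2}.
$$
The row vector has norm at most $l+2$, which proves the lemma. $\square$

**Lemma A.6 (Rejection by the sum-type statistic).** *Assume (A1). There is a constant $C_1$ such that, with probability $1-o(1)$, $\mathsf p_0(a)\le\alpha/2$ for every $a$ with $\max_{v\in\mathcal V}\|\mu(a,v)\|\ge C_1l^3p^{1/4}/\sqrt n$.*

*Proof.* Condition on the observations in $I_0$. Let $\mathcal E\subset\mathbb R^d$ be a nonrandom set with $\log|\mathcal E|\le Cl^2$. We first show that, for $t=C'l^3/\sqrt n$ with $C'$ large and $j=1,2$, with probability $1-o(1)$,
$$
|e^\top\{S_j(a,v)-\mu(a,v)\}|\le t\|e\|\qquad\text{for all }a,\ v\in\mathcal V,\ e\in\mathcal E. \tag{A.6}
$$
For a unit vector $e$, we have $|e^\top F_v(U)|\le2+|U^\top e'|$, where $e'$ consists of the last $p+q$ coordinates. Truncate $e^\top F_v$ at a large multiple $B$ of $l^2$. By (A.2), the means change by at most $1/n$, and with probability $1-o(1)$ no observed value changes. The truncated functions multiplied by $\psi(a)$ have at most $e^{Cl^2}$ restrictions to $2m$ points. Now (F2) gives (A.6).

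We apply (A.6) to three sets, abbreviating $\mu=\mu(a,v)$ and $S_j=S_j(a,v)$.

First, the coordinate vectors give $\|S_2-\mu\|\le t\sqrt d$.

Second, condition on $I_2$ and take the at most $e^{Cl^2}$ values of $S_2(a,v)$. This gives
$$
|S_2^\top(S_1-\mu)|\le t\|S_2\|\le t\|\mu\|+t^2\sqrt d.
$$

Third, by (F1), there are at most $(np)^C$ points $a'$ whose scores form a $1/(np)$-net of $\{\psi(a)\}$ in $L^2$. Since $E(e^\top F_v)^2\le C$ for unit $e$, every $a$ has such an $a'$ with $\|\mu(a,v)-\mu(a',v)\|\le C/(np)$. Taking $\mathcal E=\{\mu(a',v)\}$ and using the first bound gives
$$
|\mu^\top(S_2-\mu)|\le t\|\mu\|+\frac{Ct(1+\sqrt d)}{np}\le t\|\mu\|+t^2\sqrt d.
$$

Adding the last two bounds yields, for all $a$ and $v\in\mathcal V$,
$$
\big|S_1^\top S_2-\|\mu\|^2\big|\le2t\|\mu\|+2t^2\sqrt d.
$$
Thus $T(a)\ge6t^2\sqrt d$ whenever $\|\mu(a,v)\|\ge4td^{1/4}$ for some $v\in\mathcal V$.

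The same argument applies to the i.i.d. pairs $(U_i,\psi_i^*)$, for which $\mu=0$. So $T^*\le2t^2\sqrt d$ with joint probability $1-o(1)$. By Markov's inequality, $P^*(T^*>2t^2\sqrt d)\le\alpha/2$ with probability $1-o(1)$. Since $d\le Cp$, the lemma follows. $\square$

**Lemma A.7 (Overlap of sparse directions).** *Let $\beta,\beta'$ be independent and uniform among the vectors in $\mathbb R^p$ with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Put $\rho=\beta^\top\beta'$. If $\lambda_1,\lambda_2\ge0$ and $\theta=\lambda_1/D+4\lambda_2/s\le1$, then $E\exp(\lambda_1|\rho|+\lambda_2\rho^2)\le6^\theta$.*

*Proof.* Given the size $H$ of the common support, $s\rho$ is a sum of $H$ independent signs. By the comparison of sampling with and without replacement (Hoeffding, 1963), $Ee^{xH}\le\exp\{(s^2/p)(e^x-1)\}$. Hence
$$
Ee^{D|\rho|}\le2Ee^{HD^2/(2s^2)}\le2e^{D^2/p}\le6.
$$
For an independent standard normal $G$, we also have $Ee^{s\rho^2/4}=Ee^{G\rho\sqrt{s/2}}\le Ee^{G^2/4}=\sqrt2$. Hölder's inequality completes the proof. $\square$

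### Proof of Theorem 2.3

*Part (i).* If $s\le\sqrt p$, then $r_1=r_2=\sqrt{s/n}$, and Theorem 2.2(i) applies. Let $s>\sqrt p$. By Lemma A.6, it suffices to find, for every $a$, some $v\in\mathcal V$ with $\|\mu(a,v)\|\ge C_1l^3r_2$.

In $\mathcal P_2(s)$, the second claim of Lemma A.4 gives this with $v=0$. In $\mathcal P_1(s)$, there are two cases. If $s/n\ge r_2^{1/2}$, then $r_1=r_2^{1/2}$ and the first claim of Lemma A.4 applies. Otherwise $r_1=\max(r_2,s/n)$, and Lemma A.5 applies because $P(W_a)\ge Cl^6r_1$.

*Part (ii), independent errors.* Let $(\tilde Z,X)$ be standard Gaussian. Draw $\beta$ as in Lemma A.7 and put $u=X^\top\beta$. Let $Y=\kappa u+\sqrt{1-\kappa^2}\,G$, with $G$ an independent standard normal and $0<\kappa\le1/2$. For every $y$, we have $|P(Y\le y\mid X)-\tau|\ge c\kappa$ on at least one of $\{u\ge1\}$ and $\{u\le-1\}$. Thus $\Delta(P)\ge c\kappa$, and we take $\kappa=\delta_n/c$.

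Let $Q$ be the product of the marginals. By Mehler's formula, the likelihood ratios of one observation under $\beta$ and $\beta'$ have inner product $(1-\kappa^2\rho)^{-1}$. Hence $E_Q\mathcal L^2\le E\exp(2n\kappa^2|\rho|)$. This tends to one by Lemma A.7, since $n\kappa^2=o(D)$.

*Part (ii), arbitrary errors.* Keep the same covariates and prior, and let $\delta=2\delta_n$. For a width $b\in[2\delta/\tau_*,1]$, use Lemma A.3 with
$$
f(u)=b^{-1}\exp\{-(b^{-2}-1)u^2/2\},
$$
the density of $N(0,b^2)$ relative to $N(0,1)$.

On the event $|u|\notin[1/M,M]$, replace the conditional law of $Y$ by the uniform law on $(u-\tau,u+1-\tau)$. Choose $M$ so that this event has probability at most $\min(\delta_n,n^{-2})$. The modified law belongs to $\mathcal P_1(s)$ and has $\Delta(P)\ge\delta_n$. The law of the sample changes by at most $1/n$ in total variation, so we can work with the unmodified laws. Let $Q$ be the product of their common marginals.

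The responses have the same law under $Q$ and under every $\beta$. Given the responses, the $X_i$ are independent. For a set $B$, let $k_B(u)$ be the density of $X$ given $Y\in B$, relative to $N(0,I_p)$. Put $K_B(\rho)=E\{k_B(u)k_B(u')\}$, where $u'=X^\top\beta'$.

For the central interval, $k_{J_0}=f$, and a Gaussian integral gives
$$
K_{J_0}(\rho)=\{1-\rho^2(1-b^2)^2\}^{-1/2}\le\exp\{\rho^2\log(1/b)\}. \tag{A.7}
$$
The inequality holds because $\log K_{J_0}$ is convex in $\rho^2$, vanishes at zero and is at most $\log(1/b)$ at one.

For any set $B$, the probability $P(Y\in B\mid X)$ is a constant plus $2\delta f\{c_+I(u>0)+c_-I(u<0)\}$, with $|c_\pm|\le1$. Also, $E(f|u|)\le b$ and $Ef^2\le1/b$. If $Q(Y\in B)\ge\tau_*/2$, it follows that $|E\{uk_B(u)\}|\le C\delta b$ and $\operatorname{Var}k_B(u)\le C\delta^2/b$. The expansion of $k_B$ in Hermite polynomials then gives
$$
K_B(\rho)\le1+C\delta^2b^2|\rho|+C\delta^2\rho^2/b. \tag{A.8}
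$$
In particular, (A.8) holds for $B=J_\pm$.

Let $N_0$ be the number of responses in $J_0$, so that $EN_0=2n\delta$. By (A.7) and (A.8),
$$
E_Q(\mathcal L^2\mid Y_1,\dots,Y_n)\le E\exp(\lambda_1|\rho|+\lambda_2\rho^2),\qquad
\lambda_1=Cn\delta^2b^2,\quad \lambda_2=\frac{Cn\delta^2}b+N_0\log\frac1b.
$$
The total variation distance is the mean of the conditional distances. By Lemma A.7, it therefore suffices to have $\lambda_1=o(D)$ and $\lambda_2=o_P(s)$.

Since $r_1\ge n^{-1/2}$, we may enlarge $\delta_n$ so that $\delta_n\ge1/n$. If $r_1=r_2$, take $b=1$. Then $\lambda_1$ and $\lambda_2$ are $O(n\delta^2)=o(D)$, and $D\le s$. Otherwise $r_1=\min\{s/n,(D/n)^{1/4}\}$, and we take $b=2\delta/\tau_*$. Then
$$
\lambda_1=O(n\delta^4)=o(D),\qquad \lambda_2=O_P(n\delta\log n)=o_P(s).\qquad\square
$$

### Proof of Theorem 2.4

Use the last construction with $\delta=2\delta_n$ and $b=\max\{(D/s)^{1/3},2\delta/\tau_*\}$. In addition to the $X_i$, reveal $\hat y=Y_{(\lceil n\tau\rceil)}$ and whether each $Y_i$ is below, equal to or above $\hat y$. This determines the $\hat\psi_i$, and its law is the same under $Q$ and under every $\beta$.

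Given this information, the $X_i$ are independent. Their laws are those of $X$ given $Y<\hat y$ or $Y>\hat y$, except for one observation, whose law is that of $X$ given $Y=\hat y$. With probability tending to one, both half-lines have $Q$-probability at least $\tau_*/2$, so (A.8) applies to them. The exceptional observation satisfies (A.7) or (A.8). The conditional second moment is thus at most $E\exp(\lambda_1|\rho|+\lambda_2\rho^2)$, where
$$
\lambda_1\le Cn\delta^2(D/s)^{2/3}+Cn\delta^4,\qquad
\lambda_2\le Cn\delta^2(s/D)^{1/3}+\tfrac13\log(s/D).
$$

The assumption gives $n\delta^2=o\{(Ds^2)^{1/3}\}$ and $n\delta^4=o(D)$. Also, $\log(s/D)$ vanishes if $s\le\sqrt p$, and is $o(s)$ otherwise because $p\to\infty$. Hence $\lambda_1=o(D)$ and $\lambda_2=o(s)$, and Lemma A.7 completes the proof. $\square$
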